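\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Explosion and Extinction]{Explosion and Extinction: Lower Bounds for Range-Query and One-Way Friend-of-a-Friend Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friend-of-a-friend algorithms approximate the $K$-nearest neighbor graph of $n$ points by starting from a random graph and repeatedly trying out second neighbors. Baron and Darling stated an $O(nK^2\log n)$ work bound for one such algorithm, the \emph{second neighbor range query}, on a Poisson process in the $d$-dimensional torus with $K>2^d$. We show that this bound is false. With their parameters, fixed $d$, and $\log K=o(\sqrt{\log n})$, the algorithm makes $n^{3-o(1)}$ distance evaluations with high probability.

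Directing the edges leads to the opposite failure. If each point hears only from its current friends and picks its next friends among theirs, by any rule, then recall tends to zero on every point set of fixed dimension, whenever lists have mean length $o(\log n/\log\log n)$ and polylogarithmic maximum length. For nearest neighbor descent without reverse neighbors, which may keep old friends, our bound has an extra term counting long-lived friendships. On the powers of 2, for $K\gg\log n$, that algorithm has a sharp threshold for positive recall at $K^3=\frac13 n\log n$.
\end{abstract}

\maketitle

{\small \textbf{MSC class: } Primary: 68W40; Secondary: 60J80, 05C80}

\vspace{.3in}
\begin{center}
\emph{Should auld acquaintance be forgot, and never brought to mind?}
\end{center}
\hspace{3.2in} --- Robert Burns, 1788
\vspace{.2in}

\section{The Cost of Friend-of-a-Friend Algorithms}

\subsection{Motivation}
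The nearest neighbor descent (NND) of Dong, Charikar \& Li \cite{don} is widely used to build approximate $K$-nearest neighbor graphs. Each point starts with a random list of ``friends'' and improves it by looking at friends of friends. One hopes that, on data of low dimension, lists of constant length and $O(\log n)$ rounds are enough.

Baron \& Darling \cite{bar} supported this hope with a theorem about a related algorithm, the \textbf{second neighbor range query} (2NRQ). Its parameters are chosen with the aim of holding the mean degree at $K$, so that each edge leaves one successor on average. This is the condition for a branching process to be critical. We show that criticality causes two kinds of trouble. A small surplus of edges compounds doubly exponentially. Without a surplus, the arcs leading to a given point tend to die out.

\subsection{Earlier work}
The lower bound in \cite[Proposition 5.8]{bar} concerns generic metrics, in which a friend of a friend is no better than a stranger. The experiments in \cite{emp} agree with an $O(nK^2\log n)$ running time for a version of NND that uses reverse neighbors. Searching a neighbor graph that has already been built is a different problem; see Laarhoven \cite{laa} and Lu \cite{lu} for random data, and Indyk \& Xu \cite{ind} for bad examples in the plane.

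Work on gossip protocols recognizes that a node which only pulls information can lose all its incoming links, and adds a step in which nodes advertise themselves \cite{all,jel}. In our setting it is immediate that a fraction of about $e^{-K}$ of the points are nobody's friend at the start. We know of no earlier bound showing that \emph{almost all} points are lost, for every selection rule. Nor do we know of an earlier lower bound on the work of 2NRQ.

\subsection{Results}
Our lower bounds apply to data on which the friend-of-a-friend principle is valid.

\begin{enumerate}
\item[(a)] \textbf{Explosion.} Corollary 6.5 of \cite{bar} asserts that 2NRQ makes $O(nK^2\log n)$ distance evaluations on the torus when $K>2^d$. In that setting, for fixed $d$ and $\log K=o(\sqrt{\log n})$, a single round makes $n^{3-o(1)}$ evaluations (Theorem \ref{t:explode}). The exponent 3 is the largest possible.

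\item[(b)] \textbf{Extinction.} Suppose each point hears only from its friends and picks its next list from their lists. If lists have mean length $K$ and maximum length $M$, then the expected recall is $O(K\log(M+1)/\log n)$ on every point set of fixed dimension, however many rounds are run (Corollary \ref{c:strict}). If old friends may be kept, there is an additional term which counts long-lived arcs (Theorem \ref{t:forget}).

\item[(c)] \textbf{Powers of 2.} The behavior of NND on this set is left open in \cite[Section 4.5]{bar}. For NND without reverse neighbors, if $K/\log n\to\infty$ and $K^3/(n\log n)\to\lambda<\infty$, the expected recall tends to $\max\{0,1-1/(3\lambda)\}$ (Theorem \ref{t:powers}).
\end{enumerate}

Results (b) and (c) do not cover algorithms that use reverse neighbors, such as those implemented in \cite{don,emp}.

\subsection{Outline of the paper}
Section \ref{s:algs} defines the algorithms. Sections \ref{s:explode}, \ref{s:forget} and \ref{s:powers} prove (a), (b) and (c), and can be read independently. The Appendix supplies a coupling needed for (b). Logarithms are natural unless a base is shown, and ``with high probability'' refers to $n\to\infty$.

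\section{The Algorithms}\label{s:algs}

\subsection{Second neighbor range query}\label{s:2nrq}
We recall the construction of \cite[Section 6]{bar}, with volumes normalized. Give the torus $\R^d/(2\mathbf{Z})^d$ the $\ell_\infty$ metric $\rho$ and the uniform probability measure, so that a ball of radius $r\le1$ has measure $r^d$. Let $V$ be a homogeneous Poisson process with $\E|V|=n$. The initial edge set $E_0$ contains each pair independently with probability $K/n$, where $K>2^d$ is an integer.

The algorithm uses radii $1=r_0>r_1>\cdots$ and rates $\theta_t:=K/(nr_t^d)$. Let $\nu_t(v,w)$ be the measure of the intersection of the $r_t$-balls about $v$ and $w$. In round $t$, for every vertex $u$ and every pair $v,w$ of its neighbors in $E_{t-1}$, the distance $\rho(v,w)$ is evaluated. An independent \textbf{trial}, which we name $(t,u,vw)$, then succeeds with probability
\[
f_t(v,w):=\frac{g_t}{\nu_{t-1}(v,w)}\quad\text{if }\rho(v,w)\le r_t,
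\qquad f_t(v,w):=0\quad\text{otherwise}.
\]
The set $E_t$ consists of the pairs with a successful trial. The radii solve
\begin{equation}\label{e:radii}
n\theta_{t-1}^2\,g_t=-\log(1-\theta_t),
\end{equation}
and rounds continue while $\theta_t\le\alpha$, for a constant $\alpha\in(0,1)$.

In \cite{bar}, $g_t$ is defined as the minimum of $\nu_{t-1}$ over pairs at distance at most $r_t$, and is evaluated as $2^{-d}\min\{1,(2r_{t-1}-r_t)^d\}$. These can differ when $r_{t-1}>1/2$. Our proof covers both, because it uses only
\begin{equation}\label{e:g}
(r_{t-1}/2)^d\le g_t\le\min_{\rho(v,w)\le r_t}\nu_{t-1}(v,w)\le r_{t-1}^d.
\end{equation}

\subsection{One-way algorithms}
Now let $S$ be any set of $n$ points, each of which ranks the others. An arc $x\to y$ is \textbf{true} if $y$ is among the first $K$ choices of $x$. An algorithm maintains a list $F_t(x)\subseteq S\setminus\{x\}$ of friends of $x$, and the arc $x\to y$ is \emph{present at time $t$} if $y\in F_t(x)$. Put $F^2_t(x):=\bigcup_{y\in F_t(x)}F_t(y)$.

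\begin{defn}\label{d:oneway}
Give each $x\in S$ an independent \emph{record}, consisting of a uniform $M$-subset $\Gamma_x$ of $S\setminus\{x\}$ and a supply of random bits. In a \textbf{one-way algorithm}, each point $x$ has at each time $t$ a state, which includes a list $F_t(x)$ of at most $M$ friends, subject to the following rules.
\begin{enumerate}
\item The state at time $0$ is a function of $x$ and its record, and $F_0(x)\subseteq\Gamma_x$.
\item The state at time $t+1$ is a function of $t$ and of the names and time-$t$ states of $x$ and the members of $F_t(x)$. Moreover $F_{t+1}(x)\subseteq F_t(x)\cup F_t^2(x)$.
\item The mean list length is at most $K$: that is, $\E\sum_x|F_t(x)|\le Kn$ for every $t$.
\end{enumerate}
The algorithm is \textbf{strict} if $F_{t+1}(x)\subseteq F^2_t(x)$ always.
\end{defn}

The functions may depend on the whole data set, and states may be arbitrarily large. Here are two examples.
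\begin{itemize}
\item \textbf{One-way NND} has $M=K$ and $F_0(x)=\Gamma_x$, and takes for $F_{t+1}(x)$ the $K$ points that $x$ ranks highest in $(F_t(x)\cup F_t^2(x))\setminus\{x\}$. This is the update displayed in \cite[Section 3.4]{bar}, with all lists read from the previous round.
\item A \textbf{directed range query} accepts each member of $F_t^2(x)$ with a probability depending on its position relative to $x$, and truncates the list at $M$. It is strict for any radii and acceptance probabilities that keep the mean list length at most $K$.
\end{itemize}

\subsection{Recall and hubs}
The \textbf{recall} of a run is the fraction of the $Kn$ true arcs that are present at some time. An upper bound on it therefore holds for every stopping rule. The \textbf{hub ratio} $h\ge1$ is the largest in-degree in the graph of true arcs, divided by $K$.

For points in a $d$-dimensional normed space or torus, $h\le5^d$. This is Stone's cone argument \cite[Chapter 5]{dev}. Cover the unit sphere by $5^d$ sets, in each of which all distances are less than 1, and consider the corresponding cones at a point $y$. If $x,x'$ lie in one cone and $x'$ is no farther from $y$ than $x$ is, then $x$ is strictly closer to $x'$ than to $y$. So each cone sends at most $K$ true arcs to $y$. On a torus, first lift each point to a representative nearest to $y$.

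\section{Explosion of the Second Neighbor Range Query}\label{s:explode}

\subsection{Main result}
\begin{thm}[2NRQ does nearly cubic work]\label{t:explode}
Fix $d$ and $\alpha$, and let $K=K(n)>2^d$ satisfy $\log K=o(\sqrt{\log n})$. Run 2NRQ as in Section \ref{s:2nrq}. There are
\[
t=O(\log(K\log n))\qquad\text{and}\qquad\Lambda=\exp(O(t\log K))=n^{o(1)}
\]
such that, with high probability, at least $|V|/\Lambda^3$ vertices have degree at least $n/(2\Lambda^4)$ in $E_t$. Round $t+1$ is carried out, and with high probability it makes $n^{3-o(1)}$ distance evaluations, on $n^{2-o(1)}$ distinct pairs.
\end{thm}

\textbf{Remark: } For fixed $K$ we obtain $t=\log_2\log n+O(1)$, and $\Lambda$ is a power of $\log n$. No round can make more than $|V|^3$ evaluations. The count of distinct pairs shows that caching distances would still leave nearly quadratic work.

\textbf{Remark: } The theorem contradicts Proposition 6.3 and Corollary 6.5 of \cite{bar}. The proof of that proposition takes $\theta_{t-1}^2$ as the probability that a vertex is adjacent to both of two others. From $E_1$ onward, these two events are dependent.

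The idea of our proof is as follows. Equation \eqref{e:radii} is tuned so that self-avoiding paths of length $2^t$ in $E_0$ already supply $K$ neighbors in $E_t$, on average. Walks that backtrack once supply a few more. The resulting ratio of mean degree to $K$ is then squared in every round.

\subsection{Parameter estimates}
In this section $c,C$ denote positive constants depending only on $d$, and $n$ is large. By \eqref{e:g}, $2^{-d}\le f_t(v,w)\le1$ whenever $\rho(v,w)\le r_t$. By \eqref{e:radii} and \eqref{e:g},
\[
2^{-d}K\theta_{t-1}\le-\log(1-\theta_t)\le K\theta_{t-1}.
\]
The upper bound gives $\theta_t\le K\theta_{t-1}$, so $\theta_2\to0$. The lower bound then gives $\theta_2\ge(1+2^{-d}-o(1))\theta_1$. Hence
\begin{equation}\label{e:params}
r_t^d\ge r_{t-1}^d/K,\qquad\theta_t\le K^{t+1}/n,\qquad r_1^d-r_2^d\ge c\,r_1^d.
\end{equation}
Define $\kappa_t(v,w):=Kr_t^{-d}\,\mathbf 1\{\rho(v,w)\le r_t\}$, so that $\int\kappa_t(v,w)\,dw=K$. For $\rho(v,w)\le r_t$, equation \eqref{e:radii} says that
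\begin{equation}\label{e:critical}
f_t(v,w)\int\kappa_{t-1}(v,u)\,\kappa_{t-1}(u,w)\,du=-n\log(1-\theta_t)\ge\kappa_t(v,w).
\end{equation}

\subsection{Searches in a tree}
Let $\beta\in[15/16,1)$, to be chosen below. For now replace $(V,E_0)$ by a Galton--Watson tree with Poisson$(\beta K)$ offspring, whose vertices have independent uniform positions on the torus. Define $E_1,E_2,\ldots$ by the same trials as before. To \textbf{open} a vertex is to reveal its children and their positions.

\begin{defn}
A \textbf{$t$-search of strength $a$} is a randomized procedure that starts from an unopened vertex $v$, at any given position. It opens only $v$ and revealed descendants of $v$. It consults only trials of rounds at most $t$ that involve three such vertices. It outputs a set $L(v)$ of revealed but \emph{unopened} descendants, such that
\begin{enumerate}
\item the edges and trials it has seen imply $vw\in E_t$ for each $w\in L(v)$;
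\item the positions of $L(v)$ have intensity $a\kappa_t(v,w)\,dw$.
\end{enumerate}
Its \textbf{mean} is $m:=\E|L(v)|=aK$. It has \textbf{overhead} at most $\Lambda$ if, for every starting position, $\E|L(v)|^2\le\Lambda m^2$ and the expected number of revealed vertices, counting $v$, is at most $\Lambda m$.
\end{defn}

Because the output vertices are unopened, their subtrees are disjoint and unexplored. This gives exact independence in the next lemma.

\begin{lem}[Squaring]\label{l:square}
A $t$-search of strength $a\ge1/K$ and overhead at most $\Lambda$ yields a $(t+1)$-search of strength $a^2$ and overhead at most $2K^2\Lambda$.
\end{lem}

\begin{proof}
Run the search from $v$, and then from every $u\in L(v)$. Keep $w\in L(u)$ if the trial $(t+1,u,vw)$ succeeds. The kept vertices are distinct, unopened, and joined to $v$ in $E_{t+1}$. By \eqref{e:critical} their intensity is a constant multiple, at least $a^2$, of $\kappa_{t+1}(v,\cdot)$. Discard vertices independently to make the multiple exactly $a^2$. The new mean is $m'=m^2/K$.

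The output has size at most $\sum_{u\in L(v)}|L(u)|$. Given the first search, the summands are independent with mean $m\ge1$. So the second moment is at most
\[
(\Lambda m^2)m^2+m(\Lambda m^2)\le2K^2\Lambda\,m'^2.
\]
The expected number of revealed vertices is at most $(1+m)\Lambda m\le2K\Lambda m'$.
\end{proof}

\begin{lem}[A surplus in round 3]\label{l:surplus}
There is $c_0=c_0(d)\in(0,1]$ with the following property. If $\beta=1-c_0/(16K)$, then for every $a\in[1,1+c_0/(2K)]$ there is a $3$-search of strength $a$ and overhead at most $CK^{16}$.
\end{lem}

\begin{proof}
Opening $v$ and returning its children is a $0$-search of strength $\beta$. Lemma \ref{l:square} gives $t$-searches $L_t$ of strength $\beta^{2^t}$ for $t=1,2,3$. The set $L_t(v)$ lies in generation $2^t$. Run the search $L_3$ from $v$. Along the way it constructs $L_1(v)$, the sets $L_1(w)$ for $w\in L_1(v)$, and $L_2(v)$. We shall add to its output some vertices of generation 6.

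Let $w\in L_1(v)$ have parent $b$. Call $w$ \emph{repeated} if $b$ has another child $u$ for which the trials
\[
(1,b,vu),\qquad(1,b,uw),\qquad(2,u,vw)
\]
all succeed. In that case $vw\in E_2$, by way of the backtracking walk $v,b,u,b,w$.

For each repeated $w$, consider each $y\in L_1(w)$ with $\rho(v,y)>r_2$. Such a $y$ is not in $L_2(v)$, so it is still unopened. Run the search $L_1$ from $y$, and add $z\in L_1(y)$ to the output if the trials $(2,y,wz)$ and $(3,w,vz)$ succeed. Then $wz\in E_2$ and $vz\in E_3$. The added vertices are distinct and unopened.

We bound their intensity from below, uniformly in $\beta\ge15/16$. By the Mecke formula, the siblings of $w$ form an independent Poisson process of intensity $\beta K$. If $\rho(v,w)\le r_2$, the number of siblings that make $w$ repeated is therefore Poisson with mean
\[
\beta Kf_2(v,w)\int f_1(v,u)f_1(u,w)\,du\ge\beta K\,8^{-d}(r_1/2)^d\ge c,
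\]
since $Kr_1^d\ge1$. This number is independent of the subtree of $w$ and of the remaining trials needed for $z$. Thus the added vertices have intensity at least
\[
c\iint\kappa_1(v,w)\,\kappa_1(w,y)\,\kappa_1(y,z)\,dw\,dy
\]
at each $z$ with $\rho(v,z)\le r_3$, where the integral is over $\rho(v,w)\le r_2$, $\rho(w,z)\le r_2$ and $\rho(v,y)>r_2$.

By translation and reflection, assume $v=0$ and $z\in[0,r_3]^d$. Restrict the integral to $w\in[0,r_2]^d$ and $y\in[0,r_1]^d\setminus[0,r_2]^d$. All three constraints then hold, and each kernel equals $Kr_1^{-d}$. By \eqref{e:params}, the intensity is at least
\[
cK^3r_1^{-3d}\,r_2^d\,r_1^d=cK^2\,\frac{r_2^d}{r_1^d}\,\frac{r_3^d}{r_1^d}\,\kappa_3(v,z)\ge\frac{c_0}{K}\,\kappa_3(v,z),
\]
for a suitable $c_0\in(0,1]$.

With the stated $\beta$ we have $\beta^8\ge1-c_0/(2K)$. The enlarged output therefore has intensity at least $(1+c_0/(2K))\kappa_3(v,\cdot)$. Discard vertices, with a probability depending on position, to leave intensity $a\kappa_3(v,\cdot)$. Only the first eight generations are revealed. Their total size has second moment $O(K^{16})$, which bounds the overhead.
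\end{proof}

\subsection{Proof of Theorem \ref{t:explode}}
Take $\beta$ and $C\ge1$ from Lemma \ref{l:surplus}, and put
\[
t:=3+\lceil\log_2(4K\log n/c_0)\rceil,\qquad\Lambda:=CK^{16}(2K^2)^t,\qquad m:=n/\Lambda^4.
\]
The assumption on $K$ gives $\Lambda=n^{o(1)}$. Also $K^2=o(\sqrt\Lambda)$. By \eqref{e:params}, $\theta_{t+1}\le\Lambda/n\to0$, so round $t+1$ takes place.

\emph{Large degrees in the tree.} We have $(1+c_0/(2K))^{2^{t-3}}\ge n$ and $1\le m/K\le n$. Hence some $a$ allowed by Lemma \ref{l:surplus} satisfies $Ka^{2^{t-3}}=m$. Squaring $t-3$ times gives a $t$-search with mean $m$ and overhead at most $\Lambda$. By the Paley--Zygmund inequality, its output has size at least $m/2$ with probability at least $1/(4\Lambda)$.

Run this search in $j:=\lceil\Lambda^2\rceil$ independent trees. With high probability one of the outputs has size at least $m/2$. The expected total number of revealed vertices is at most $j\Lambda m\le2n/\Lambda$, so with high probability the total is at most $n/\sqrt\Lambda$.

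\emph{Transfer to $(V,E_0)$.} Condition on $|V|$, which we may assume is within $n^{2/3}$ of $n$. Positions are independent and uniform, and are independent of $E_0$. Start the searches at $j$ distinct random vertices, and halt if more than $n/\sqrt\Lambda$ vertices are revealed.

To open a vertex, expose its edges to all unrevealed vertices. None of these pairs has been exposed before, and there are at least $\beta n$ of them because $1-\beta=c_0/(16K)$. The number of edges found is binomial, within total variation distance $2K^2/n$ of a Poisson variable of mean at least $\beta K$. Except with that probability, we can therefore select a Poisson$(\beta K)$ number of the neighbors as children. The other neighbors stay unrevealed, and we do not look at their positions. The total coupling error is $O(K^2/\sqrt\Lambda)=o(1)$.

Extra edges in $E_0$ can only enlarge $E_t$. So with high probability one of the $j$ starting vertices belongs to the set $H$ of vertices of degree at least $m/2$ in $E_t$. Given any outcome of 2NRQ with $|H|<|V|/\Lambda^3$, this has probability at most $j/\Lambda^3=o(1)$. It follows that $|H|\ge|V|/\Lambda^3$ with high probability.

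Each vertex of $H$ causes $\Omega(m^2)$ distinct pairs to be evaluated in round $t+1$. The total number of evaluations is $\Omega(n^3/\Lambda^{11})$. \qed

\section{Extinction in One-Way Algorithms}\label{s:forget}

The walk $v,b,u,b,w$ uses an edge in both directions, so a natural repair of 2NRQ is to direct the edges. But in a one-way algorithm, a point that belongs to no list can never return to one. Call such a point \textbf{forgotten}. We show that steady replacement of friends causes almost all points to be forgotten.

\subsection{Main result}
Put
\[
T:=\left\lfloor\frac{\log n}{10\log(M+1)}\right\rfloor.
\]

\begin{thm}[Recall of one-way algorithms]\label{t:forget}
Run any one-way algorithm on any ranked set with hub ratio $h$, and suppose $T\ge1$. Choose times $0\le t_1<\cdots<t_J\le T$, and let
\[
\sigma:=\frac1n\sum_{j=1}^{J-1}\sum_{x\in S}\E\,\bigl|F_{t_j}(x)\cap F_{t_{j+1}}(x)\bigr|.
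\]
Then, with an absolute implied constant,
\[
\E[\mathrm{recall}]\le h\left(\frac{2K}{J}+\sigma+O(n^{-0.03})\right).
\]
If the algorithm is strict, the term $\sigma$ may be omitted.
\end{thm}

\textbf{Remark: } The right side involves only the first $T$ rounds, but it bounds the recall of the entire run. Some condition on hubs is needed. In the Paris metric of \cite[Section 4.1]{bar}, all true arcs end at the same $K+1$ points, and forgetting the others does no harm.

\begin{cor}[Short lists fail on all data of fixed dimension]\label{c:strict}
On any $n$ points of a $d$-dimensional normed space or torus, a strict one-way algorithm has expected recall
\[
O\!\left(\frac{5^dK\log(M+1)}{\log n}\right).
\]
For fixed $d$ and $M\le(\log n)^{O(1)}$, recall bounded away from zero thus requires $K=\Omega(\log n/\log\log n)$.
\end{cor}

\begin{proof}
If $T=0$ the bound is trivial. Otherwise take $t_j=j-1$ and $J=T+1$.
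\end{proof}

\subsection{Locality and relays}
By induction on $t$, the states of $x$ up to time $t$ can be computed by reading at most $(M+1)^t$ records. The first is that of $x$, and each later one belongs to a point named in an earlier one. Every friend of $x$ is named in one of these records. A newly read record is independent of those read before. Thus, for any fixed set $B\subseteq S$,
\begin{equation}\label{e:speed}
\E\,\Bigl|B\cap\bigcup_{s\le t}F_s(x)\Bigr|\le(M+1)^{t+1}\frac{|B|}{n-1}.
\end{equation}
Note that $M+1\le n^{1/10}$ and $(M+1)^{T+1}\le n^{1/5}$.

A \textbf{relay} for $y$ is a sequence $x_0,x_1,\ldots,x_{t_J}$ such that $y\in F_t(x_t)$ for each $t$, and either $x_{t+1}=x_t$ or $x_t\in F_t(x_{t+1})$ for each $t<t_J$. It records how the name of $y$ was passed along. The relay is \textbf{moving} if $x_{t_j}\ne x_{t_{j+1}}$ for every $j<J$.

\subsection{Relays in a tree}\label{s:tree}
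The following tree models the digraph $(\Gamma_x)$ as seen from a random point $o$. The \emph{ancestors} of $o$ form a Galton--Watson tree growing upward, in which each vertex has a Poisson$(M)$ number of parents. Give $o$ and its ancestors further children, until each has $M$. Below each of these further children attach a complete $M$-ary tree. Every vertex receives an independent uniform label in $S$ and independent random bits. Its record consists of its bits and the labels of its children.

Compute the state of a vertex $x$ at time $t$ by reading records as above. If this computation meets two vertices with the same label, set $F_t(x)=\varnothing$. Otherwise $F_t(x)$ is identified with a set of descendants of $x$. In either case, \emph{the lists of $x$ depend only on the subtree rooted at $x$}.

\begin{lem}\label{l:mean}
For each $t$, the expected number of ancestors $x$ with $o\in F_t(x)$ is at most $K$.
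\end{lem}

\begin{proof}
We use mass transport \cite{ald}. There are on average $M^i$ ancestors at height $i$. Below each is a complete $M$-ary tree, in which $o$ is one of $M^i$ symmetric vertices at depth $i$. Summing over $i$ shows that the expectation in question equals $\E|F_t(o)|$.

A record in the tree shows a given $M$-set of new labels with probability $M!/n^M\le1/\binom{n-1}{M}$. So every computation of $F_t(o)$ without repeated labels is at least as likely in the real algorithm, started from a uniform point. Rule (3) of Definition \ref{d:oneway} now gives $\E|F_t(o)|\le K$.
\end{proof}

\begin{prop}\label{p:tree}
In the tree, $o$ has a moving relay with probability at most $2K/J$.
\end{prop}

\textbf{Remark: } This resembles Kolmogorov's estimate for the survival of a critical branching process, and the last step of the proof is the usual telescoping of reciprocals; see \cite{ker}. The sets $A_j$ below are stopping lines \cite{jag}. The point here is that the offspring law is controlled by an arbitrary algorithm. The variance we need comes from the Poisson number of parents, which a one-way algorithm cannot observe from below.

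\begin{proof}
Walk upward from $o$ along any path. Mark the first vertex $x$ with $o\in F_{t_1}(x)$, then the first later vertex $x$ with $o\in F_{t_2}(x)$, and so on. Let $A_j$ be the set of vertices that receive the $j$th mark on some path. Membership of $x$ in $A_j$ depends only on the subtree rooted at $x$, with $o$ distinguished. By Lemma \ref{l:mean}, $\E|A_j|\le K$.

In a moving relay, $x_{t_1},\ldots,x_{t_J}$ ascend strictly along one path. So a moving relay forces $A_J\ne\varnothing$. Call a vertex \emph{useful} if it or one of its ancestors lies in $A_J$, and let $a_j$ be the expected number of useful members of $A_j$. Then
\[
\Pr[A_J\ne\varnothing]\le a_1,\qquad a_J\le K.
\]
We may assume $a_1>0$.

Let $j<J$ and $x\in A_j$. Given the subtree rooted at $x$, the branches attached through the parents of $x$ are independent and identically distributed, and their number is Poisson$(M)$. Whether a parent is useful depends only on its own branch and the subtree rooted at $x$. Hence the number of useful parents is conditionally Poisson, with some mean $\lambda_x$.

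The vertex $x$ is useful exactly when it has a useful parent. The branch of each useful parent contains a useful member of $A_{j+1}$. These members are distinct, also for different $x$, since an upward path meets $A_j$ at most once. Therefore
\[
a_j=\E\sum_{x\in A_j}(1-e^{-\lambda_x}),\qquad a_{j+1}\ge\E\sum_{x\in A_j}\lambda_x.
\]
The measure $\E\sum_{x\in A_j}\delta_{\lambda_x}$ has mass at most $K$. Add mass at $0$ to make the total $K$, and apply Jensen's inequality:
\[
a_j\le K\left(1-e^{-a_{j+1}/K}\right).
\]
Since $1-e^{-u}\le u/(1+u/2)$ for $u\ge0$, we get $K/a_j\ge K/a_{j+1}+1/2$. Summing over $j$ gives $K/a_1\ge(J+1)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:forget}}
By Proposition \ref{p:tree} and Proposition \ref{p:couple} of the Appendix, the expected fraction of points of $S$ with a moving relay is at most $2K/J+O(n^{-0.03})$.

A point $y$ that is not forgotten at time $t_J$ has a relay, obtained by tracing its name backward in time. For a strict algorithm we can take $x_t\in F_t(x_{t+1})$ at every step. Such a relay is moving when the $t_j$ are consecutive, and this case suffices, since the bound without $\sigma$ depends only on $J$. For a general algorithm, if the relay is not moving, then some arc into $y$ is present at both $t_j$ and $t_{j+1}$ for some $j$. The expected fraction of such $y$ is at most $\sigma$.

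By \eqref{e:speed}, an expected fraction $O(n^{-4/5})$ of the true arcs appear by time $T$. A true arc that appears later must end at a point not forgotten at time $t_J$. Each such point is the end of at most $hK$ of the $Kn$ true arcs. The bound follows. \qed

\subsection{Consequences for one-way NND}
In one-way NND a discarded friend never returns. So the theorem says that success with short lists requires long stalls.

\begin{cor}\label{c:stall}
Fix $h$ and $\epsilon>0$, let $n$ be large, and suppose $J:=\lceil8hK/\epsilon\rceil\le T$. If one-way NND has expected recall at least $\epsilon$ on a set with hub ratio at most $h$, then on average at least $\epsilon n/(2hJ)$ arcs stay in place throughout some period of $\lfloor T/J\rfloor$ rounds ending by time $T$.
\end{cor}

\begin{proof}
Take $t_j=j\lfloor T/J\rfloor$. Theorem \ref{t:forget} forces $\sigma\ge\epsilon/(2h)$.
\end{proof}

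For fixed $K$, a positive proportion of arcs must thus stall for $\Omega(\log n)$ rounds, at a stage when almost none is true. Section 4.2 of \cite{bar} suggests a different picture for the circle: friend sets shrink geometrically about their owners until the true neighbors are found. For one-way NND with fixed $K$, the two halves of this picture are incompatible.

\begin{cor}[Random points on a circle]
Fix $K$, and run one-way NND on $n$ independent uniform points of the unit circle. Let $\omega_t$ be the upper limit, as $n\to\infty$, of the mean angle between a point and its farthest friend at time $t$. If $\omega_t\to0$, then the expected recall tends to $0$.
\end{cor}

\begin{proof}
Let $s<t$ and $\delta>0$. Split the friends of $x$ according to whether they lie within angle $\delta$ of $x$. Apply \eqref{e:speed} to the near ones at time $s$, and Markov's inequality to the far ones at time $t$. Averaging over the data,
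\[
\limsup_{n\to\infty}\E|F_s(x)\cap F_t(x)|\le(K+1)^{s+1}\delta+K\omega_t/\delta.
\]
Given $s$ and $J$, we can make this at most $J^{-2}$ by choosing first $\delta$ and then $t$. Choose $t_1<\cdots<t_J$ successively in this way. Theorem \ref{t:forget}, with $h\le5$, bounds the upper limit of the expected recall by $5(2K+1)/J$, and $J$ is arbitrary.
\end{proof}

\section{Powers of 2}\label{s:powers}

Here is a set on which one-way NND does stall, and on which its recall can be computed.

\begin{thm}[Sharp threshold]\label{t:powers}
Run one-way NND on $\{2^0,2^1,\ldots,2^{n-1}\}\subset\R$. Suppose $K/\log n\to\infty$ and $K^3/(n\log n)\to\lambda\in[0,\infty)$. Then
\[
\E[\mathrm{recall}]\longrightarrow
\begin{cases}0&\text{if }\lambda\le1/3,\\ 1-1/(3\lambda)&\text{if }\lambda>1/3.\end{cases}
\]
\end{thm}

\textbf{Remark: } At the threshold a round examines $nK^2=n^{5/3+o(1)}$ candidates. The proof reduces to reachability in a digraph much like the random acyclic digraph of Barak \& Erd\H{o}s \cite{erd}. The use of geometric waiting times is standard for that model; see \cite{sim}.

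\begin{proof}
Identify $2^x$ with $x$. The ranking by $x$ is $x-1,x-2,\ldots,0,x+1,x+2,\ldots$. Put $p:=K^2/n$, which tends to $0$.

Let $D(q)$ be the digraph containing each arc independently with probability $q$. Generate $F_0(x)$ from the $K$ smallest of $n-1$ independent uniform marks. Since $K/\log n\to\infty$, Chernoff's bound shows that with high probability the initial digraph lies between $D(q_-)$ and $D(q_+)$, for some $q_\pm=(1+o(1))K/n$.

\emph{Step 1: arcs point downward.} Let $a:=\lceil8n/K\rceil=o(n)$. In $D(q_-)$, a given $x$ has at least $K/2$ out-neighbors, except with probability $o(1/n)$. Given these, the other points of $[0,a)$ lie within two steps of $x$ independently, each with probability at least $(1/2-o(1))p$. The mean number that do so is at least $(4-o(1))K$. So with high probability every point has at least $K$ candidates in $[0,a)$ in round 1.

On this event, from time 1 onward, every $x\ge a$ has only friends below $x$, and every $x<a$ has only friends below $a$. In other words, every arc that ends at a point $z\ge a$ points downward.

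\emph{Step 2: reduction to reachability.} Fix $x\ge a+K$ and let $U:=\{x-K,\ldots,x\}$. For $z<y$ in $U$, write $y\Rightarrow z$ if the initial digraph has a path of length one or two from $y$ to $z$. Every downward arc within $U$ is true, so it is adopted when offered and never dropped. Hence the arcs within $U$ at time 1 are exactly those of $\Rightarrow$.

A later arc $y\to z$ within $U$ arises from a path $y\to w\to z$. Step 1 forces $z<w<y$, so $w\in U$. Conversely each such path produces the arc. So the number $X$ of true neighbors that $x$ ever finds is the number of points reachable from $x$ under $\Rightarrow$. This reachability count is increasing in the initial digraph, and it suffices to estimate it in $D(q)$ for $q=(1+o(1))K/n$.

If $K^3\le n/\sqrt{\log n}$, then $\Pr[X>0]\le K(q+nq^2)\to0$. Passing to subsequences, we may assume instead that $K^3>n/\sqrt{\log n}$. Put
\[
\ell:=\log(1/p)\sim\tfrac13\log n,\qquad\Delta:=\ell/p,\qquad j_0:=\lceil1/(p\ell)\rceil.
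\]
Then $j_0=o(K)$ and $\Delta/K\to1/(3\lambda)\in(0,\infty]$.

\emph{Step 3: waiting times.} For now delete the initial arcs with both ends in $U$. Expose the arcs from $U$ to its complement. An outside point receives an arc from a given $y\in U$, and from no other member of $U$, with probability $q(1-q)^K\sim q$. By Chernoff's bound, with high probability each $y\in U$ has $(1+o(1))K$ outside out-neighbors, of which $(1-o(1))K$ are shared with no other member. Any $i$ members of $U$ then have $(1+o(1))iK$ outside out-neighbors in all, uniformly.

Scan $z=x-1,x-2,\ldots,x-K$, exposing the arcs into each $z$ in turn. If $i$ points have been reached so far, counting $x$, then $z$ is reached with conditional probability $1-e^{-(1+o(1))ip}$. Extend the scan past its end by fictitious trials with success probability $1-e^{-ip}$. Let $Y_j$ be the number of failures before the $j$th success. Then $Y_j$ is stochastically bounded above and below by sums of independent geometric variables, with mean and variance
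\[
\sum_{i\le j}\frac1{e^{ip'}-1}\qquad\text{and}\qquad
\sum_{i\le j}\frac{e^{ip'}}{(e^{ip'}-1)^2}\le\sum_{i\ge1}\frac1{(ip')^2}=o(\Delta^2),
\]
for two values $p'\sim p$. The terms $i\le j_0$ contribute $(1-o(1))\Delta$ to the mean, and the infinite sum is $(1+o(1))\Delta$. By Chebyshev's inequality,
\begin{equation}\label{e:fail}
Y_j/\Delta\to1\text{ in probability, for every sequence }j\ge j_0.
\end{equation}

\emph{Step 4: conclusion.} Fix $\eta>0$. Restoring the deleted arcs can only increase $X$. So \eqref{e:fail} with $j=K$ gives $X\ge K-(1+\eta)\Delta$ with high probability.

The deleted arcs are independent of the scan. They can change it before its $j_0$th success only if one of them starts at $x$ or at one of the first $j_0$ points reached. This has probability at most $(j_0+1)Kq=O(1/\ell)$. So \eqref{e:fail} with $j=j_0$ gives $X\le\max\{j_0,K-(1-\eta)\Delta\}$ with high probability.

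Thus $X/K$ converges in probability to the stated limit, uniformly for $x\ge a+K$. The remaining $o(n)$ points do not affect the limit of the recall.
\end{proof}

\section{Conclusions and Future Work}

The $O(nK^2\log n)$ bound for 2NRQ fails by a factor $n^{2-o(1)}$. Directing the edges cannot restore it with fixed $K$ and polylogarithmic maximum list length, whatever radii are used. We have not ruled out a different calibration of the undirected algorithm, and we have not proved an upper bound matching Corollary \ref{c:strict}.

We have also not bounded $\sigma$ for one-way NND on random points. Heuristically a friend competes with $K^2$ candidates for $K$ places, and so survives a round with probability about $1/K$. We therefore conjecture that recall on the circle tends to zero whenever $K\to\infty$ and $K=o(\log n/\log\log n)$.

Reverse neighbors allow a forgotten point to introduce itself again. It would be interesting to know whether they are enough to keep recall bounded away from zero on the circle when $K$ is fixed.

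\appendix
\section{Comparing the Initial Random Graph with a Tree}

\begin{prop}\label{p:couple}
In the setting of Theorem \ref{t:forget}, the probability that a uniform point $y\in S$ has a moving relay exceeds the corresponding probability for $o$ in the tree of Section \ref{s:tree} by at most $O(n^{-0.03})$.
\end{prop}

\textbf{Remark: } An arc present at time $t$ may span $2^t$ initial arcs, so we cannot couple whole neighborhoods. We explore only the part that the relays depend on.

\begin{proof}
\emph{The exploration.} We use two kinds of query. One reads a record. The other, an \emph{in-query} at $v$, returns all $x$ with $v\in\Gamma_x$. Let $C_t(v):=\{x:v\in F_t(x)\}$. The following procedure $P(v,t)$ finds $C_0(v),\ldots,C_t(v)$.
\begin{itemize}
\item $P(v,0)$ makes an in-query at $v$ and computes the initial states of the points returned.
\item $P(v,t+1)$ calls $P(v,t)$, and then $P(w,t)$ for each $w\in C_t(v)$. It then computes the state at time $t+1$ of every point in $C_t(v)\cup\bigcup_{w\in C_t(v)}C_t(w)$. This set contains $C_{t+1}(v)$.
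\end{itemize}
No query is made twice. The answers obtained by $P(y,T)$ determine all relays of $y$.

\emph{Its size.} A call $P(w,s)$ is made directly by $P(v,s+1)$ only if $v\in\{w\}\cup F_s(w)$. So it occurs within $P(y,T)$ for at most $(M+1)^{T-s}$ values of $y$. A given point $x$ is among those whose state is requested by $P(v,s)$ for at most $M$ values of $v$ if $s=0$, and at most $M+M^2$ values if $s\ge1$. Summing over $s$, a state of $x$ is requested for at most $2(M+1)^{T+1}\le2n^{1/5}$ values of $y$.

Computing the states of $x$ meets at most $n^{1/5}$ points. For uniform $y$, the exploration therefore meets $O(n^{2/5})$ points on average. It meets more than $m:=n^{0.43}$ points with probability $O(n^{-0.03})$.

\emph{The coupling.} Give $o$ the label $y$, and run the exploration in both structures. Suppose that the answers agree so far, that at most $m$ vertices have been met, and that their labels are distinct. In the real digraph the unread records remain independent. An unread $\Gamma_x$ is uniform subject to containing the point whose in-query returned $x$, if there is one, and avoiding the other in-queried points.

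Reading a record thus reveals $M$ or $M-1$ further points, sampled without replacement from a set that omits at most $m$ points of $S$. These can be made to agree with the independent labels in the tree, with no repeated label, except with probability $O(Mm/n)$.

An in-query is made only at $y$ or at a point returned by an earlier in-query. As no label has been repeated, that point has no known parent. If $i\le m$ in-queries have been made before, each unmet point is returned independently with probability $M/(n-1-i)$. Each point already met is returned with at most that probability. By Poisson approximation, the answer can be made to agree with a Poisson$(M)$ number of independent labels, with no repeated label, except with probability $O(Mm/n)$.

At most $2m$ queries are made before more than $m$ points have been met. The coupling fails during these queries with probability $O(Mm^2/n)=O(n^{-0.04})$. If it holds until the exploration ends, a moving relay for $y$ gives one for $o$.
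\end{proof}

\end{document}
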